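\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Size}{\operatorname{Size}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stk}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\newcommand{\framed}[1]{\begin{center}\fbox{\begin{minipage}{0.94\linewidth}#1\end{minipage}}\end{center}}

\title{Certification of Smith Forms, Hermite Forms\\ and Kernel Bases in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

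\begin{document}
\maketitle

\begin{abstract}
Consider matrices over $\K[X]$ with at most $m$ rows and columns and with
average row or column degree at most $d$, where the field $\K$ has at least
$cm^3d$ elements for a suitable constant $c$. The fastest known algorithms for
their normal forms and for bases of the associated modules use
$\sO(m^\omega d)$ field operations. We give certificates for the Smith form, the
Hermite and shifted Popov forms, kernel bases, relation bases and row space
inclusion which a Monte Carlo algorithm verifies in $O(m^2d)$ operations. They
consist of one message, need no cryptographic assumption, and are computed in
expected time $\sO(m^\omega d)$.

For kernel bases, for Hermite and Popov forms of matrices of degree $d$, and for
relations modulo a diagonal matrix, we also give certificates of only $O(md)$
field elements, verified in quasi-linear time plus $O(m^\omega)$. Finally, in
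characteristic zero, we prove that a randomized algebraic verifier with no
certificate needs $\Omega(m^{\omega_0}d)$ operations for Smith forms, Hermite
forms, kernel bases and relation bases, where $\omega_0$ is the exponent of
matrix multiplication.
\end{abstract}

\noindent\textbf{Keywords:} Certification; polynomial matrix; Smith form; Hermite
form; kernel basis; relation basis.

\section{Introduction}

\paragraph{Context.}
A \emph{certificate} is data that a Prover attaches to a result so that a
Verifier can check the result faster than it could be recomputed. The model
case is Freivalds' test for a matrix product \cite{Fre79}, which needs no extra
data and takes time linear in the size of the matrices. Kaltofen, Nehring and
Saunders \cite{KNS11} began a systematic search for certificates in linear
algebra whose verification is essentially as fast.

For matrices over $\K[X]$, Giorgi and Neiger \cite{GN18} treated minimal
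approximant bases. In dimension $m$ and average degree $d$, their Verifier uses
$O(m^2d+m^\omega)$ operations in $\K$, while computing the basis takes
$\sO(m^\omega d)$. Here $\omega>2$ is a feasible exponent for matrix
multiplication and $\sO$ hides logarithmic factors. They suggested that their
work could lead to certificates for other polynomial matrix computations. This
paper is about the following question.
\begin{quote}
\emph{Can the normal forms and module bases of linear algebra over $\K[X]$ be
verified in linear time from a single message, and is that message needed?}
\end{quote}

The difficulty is to show that given vectors \emph{generate} a module.
Evaluation at a random point does not detect a failure, because the failure is
confined to finitely many points. For approximants the only possible point is
$0$, and the certificate of \cite{GN18} is a constant matrix which describes the
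situation there. For a kernel basis or a Hermite form, the bad points may be
anywhere in the algebraic closure $\overline{\K}$.

Two general approaches are known. The first is to record all matrix products
made by a fast algorithm and let the Verifier replay the computation
\cite[Sec.\,5]{KNS11}. The certificate is then at least as large as the
matrices, and both its size and the verification time inherit logarithmic
factors from the algorithm. The second is due to Lucas, Neiger, Pernet, Roche
and Rosenkilde \cite{LNPRR21}. Their protocols cover row spaces, Hermite and
shifted Popov forms, saturations and kernel bases, with $\sO(md)$ communication
and $\sO(m^2d)$ verification; the Smith form is not among them. These protocols
are interactive. As in \cite{DK14}, the interaction can be removed by the
Fiat--Shamir heuristic, after which soundness rests on a cryptographic
assumption.

\paragraph{Degrees and size of polynomial matrices.}
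We count operations in $\K$ and write $\Size(A)$ for the number of field
elements in the dense representation of $A$. Let $m,d\ge1$. An
\emph{$(m,d)$-matrix} is a matrix over $\K[X]$ with at most $m$ rows and $m$
columns, whose row degrees or whose column degrees have sum at most $md$ (zero
rows and columns count for $0$). Its size is $O(m^2d)$ and its minors have degree
at most $md$.

Let $A$ have rank $r$. We denote by $\Row(A)$ the $\K[X]$-module generated by its
rows, and by $\Sat(A)$ the module of all polynomial vectors in its
$\K(X)$-row space. The \emph{invariant factors} $s_1\mid\cdots\mid s_r$ are the
nonzero entries of the Smith form of $A$. Their product $\delta(A)$ is the monic
gcd of the $r\times r$ minors, and
\begin{equation}\label{eq:index}
  \dim_\K \Sat(A)/\Row(A)=\deg\delta(A).
\end{equation}
For a nonsingular $M$, the module of \emph{relations} of $F$ modulo $M$ is
$\Rel_M(F)=\{p \mid pF\in\Row(M)\}$. Approximants correspond to a diagonal $M$
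whose entries are powers of $X$. Other diagonal matrices give rational
interpolation problems.

We refer to \cite{Kai80,LNPRR21} for reduced, Popov and Hermite forms and their
shifted versions; zero rows are always discarded. A matrix is
\emph{$\mathbf s$-reduced} if its $\mathbf s$-leading matrix has full row rank,
and \emph{reduced} if this holds for the shift $\mathbf s=0$. The
$\mathbf s$-Popov and Hermite shapes can be read from the degrees and leading
coefficients of the entries. In these two forms, the pivot columns make up a
square matrix which is \emph{normalized}: up to the order of its rows, each
diagonal entry is monic and has larger degree than the other entries of its
column. We use two standard facts.
\begin{enumerate}[(F1)]
\item If $H$ is reduced with $r$ rows, and $A=QH$ has rank $r$ and degree at most
  $d$ for a polynomial matrix $Q$, then $Q$ and $H$ have degree at most $d$.
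  This follows from the predictable degree property \cite[Sec.\,6.3]{Kai80}.
\item If $H$ is normalized, then $\deg(AH^{-1})\le\deg A$. Indeed
  $H=(I+O(X^{-1}))\diag(X^{\sigma_j})$ with $\sigma_j\ge0$.
\end{enumerate}

If $A$ has degree at most $d$ and dimensions at most $m$, then its reduced row
bases and kernel bases are $(m,d)$-matrices. So are its Hermite and shifted
Popov forms when $A$ has full column rank, although single entries may have
degree $md$. Without full column rank, these forms can be larger.

\paragraph{Problem and contribution.}
The Prover sends one message. The Verifier then draws random elements from a
finite set $\E\subset\K\setminus\{0\}$ and accepts or rejects. For a true claim,
some message must always be accepted. For a false claim, every message must be
rejected with probability at least $1/2$.

Throughout, we assume that $\#\E\ge cm^3d$ for a large enough absolute constant
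$c$. A smaller field can be replaced by an extension of degree $O(\log(md))$.
This does not affect the truth of the claims below, but adds logarithmic factors
to the bounds.

\framed{
\textbf{Problem 1:} \textsc{Certification of forms and bases}

\smallskip
\emph{Input:} a certificate and one of the following claims.
\begin{enumerate}[(1),nosep]
\item \emph{Invariants:} $A$ has a given rank, determinant, or Smith form.
\item \emph{Inclusion:} $\Row(B)\subseteq\Row(A)$.
\item \emph{Row basis:} $H$ is a basis of $\Row(A)$.
\item \emph{Kernel:} $N$ is a basis of the left kernel of $A$, or of $\Sat(A)$.
\item \emph{Relations:} $P$ is a basis of $\Rel_M(F)$, where $M$ is nonsingular.
\end{enumerate}
In (3)--(5) the basis may also be claimed to be $\mathbf s$-reduced, in
$\mathbf s$-Popov form, or in Hermite form, for any shift $\mathbf s$.

\smallskip
\emph{Output:} accept or reject, as specified above.
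}

Our main result solves all cases of Problem 1 in linear time.

\begin{theorem}\label{thm:linear}
Suppose that the matrices in the claim are $(m,d)$-matrices and that
$\#\E\ge cm^3d$. Then each claim of Problem~1 has a certificate of size
$O(m^2d)$ which is verified using $O(m^2d)$ operations in $\K$. A Las Vegas
algorithm computes it in an expected number of $\sO(m^\omega d)$ operations.
\end{theorem}

There is no assumption of genericity or full rank. The Verifier only evaluates
polynomials and multiplies vectors by constant matrices. For the Smith form of
an $m\times n$ matrix of degree $d$, its cost is $O(mnd)$
(Proposition~\ref{prop:smith}).

The certificate of \cite{GN18} is much smaller than the input when $d$ is large.
Our second result gives short certificates for the main normal forms and bases.
It matches the communication of \cite{LNPRR21} for the problems treated in both
papers, without interaction and at the price of a term $m^\omega$.

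\begin{theorem}\label{thm:short}
Suppose that $\#\E\ge cm^3d$. The following claims have certificates of size
$O(md)$, computed in expected time $\sO(m^\omega d)$.
\begin{enumerate}[(a)]
\item Claim (4) for $(m,d)$-matrices. Verification costs $O(m^2d+m^\omega)$.
\item $H$ is a reduced basis, the $\mathbf s$-Popov basis, or the Hermite basis
  of $\Row(A)$, where $A$ has dimensions at most $m$ and degree at most $d$.
  Verification costs $\sO(m^2d)+O(m^\omega+\Size(H))$.
\item Claim (5) for $(m,d)$-matrices with $M$ diagonal. Verification costs
  $\sO(m^2d)+O(m^\omega)$.
\end{enumerate}
\end{theorem}

Our third result says that without a certificate, verifying these objects is
essentially as hard as computing them. Let $\omega_0$ be the infimum of the
feasible exponents in characteristic zero.

\begin{theorem}\label{thm:lower}
Let $\K$ have characteristic zero and let $m\ge6$. Consider a randomized
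algebraic computation tree with equality tests which receives no certificate and
errs with probability at most $1/3$. If it verifies Smith forms, Hermite forms,
kernel bases or relation bases for matrices of dimensions at most $2m$ and
degree at most $d$, then its depth is at least
$d\,\lfloor m/3\rfloor^{\omega_0}/54$.
\end{theorem}

Thus, in this model, certificates are necessary for Theorems~\ref{thm:linear}
and~\ref{thm:short} unless $\omega_0=2$.

The proof of Theorem~\ref{thm:linear} reduces every claim to Smith forms, and a
Smith form to a constant number of identities between matrices of linear size.
Unimodular transformations \emph{to} a normal form may have size of order
$m^3d$. We use the transformations \emph{from} normal forms, which have degree at
most $d$, and we prove that they are invertible by determinant identities.

Several tools come from earlier work. Obtaining the Smith form from gcds of
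random minors, or from the Hermite form after a random constant change of
columns, goes back to Kaltofen, Krishnamoorthy and Saunders \cite{KKS87,KKS90};
see also \cite{SL97}, and \cite{BLS23} for small Smith multipliers over the
integers. Toeplitz compression is due to \cite{KS91}, and partial linearization
to \cite{GSSV12}. Checking a long polynomial from the Prover by one evaluation
is the idea of Williams' batch evaluation protocol \cite{Wil16} and of the
determinant protocol of \cite{LNPRR21}. For $d=1$, the algebraic core of
Theorem~\ref{thm:lower} is a result of Andrews \cite{And22}, building on
\cite{AF22}; we prove a direct sum version. For the passage from randomized
trees to test polynomials, compare \cite{BKL93}.

\section{Certifying Smith forms}\label{sec:smith}

In this section $A\in\K[X]^{m\times n}$ has degree at most $d$. Up to
transposition we have $n\le m$. The claim $A=0$ is checked directly, so the
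claimed rank $r$ is positive. The certificate rests on the following
characterization.

\begin{theorem}\label{thm:char}
Let $s_1\mid\cdots\mid s_r$ be monic polynomials and $S=\diag(s_1,\dots,s_r)$.
They are the invariant factors of $A$ if and only if both conditions below hold.
\begin{enumerate}[(i)]
\item $A=QSTR$, where $Q\in\K[X]^{m\times r}$ and $R\in\K[X]^{r\times n}$ have
  degree at most $d$, and $T\in\K[X]^{r\times r}$ is unit upper triangular with
  column $j$ of degree at most $\deg s_j$.
\item There are $L_1,L_2\in\K^{r\times m}$, $L'_1,L'_2\in\K^{n\times r}$, and
  $a_1,a_2\in\K[X]$ of degree at most $rd$, such that the polynomials
  $\varphi_i=\det(L_iAL'_i)$ are nonzero and
  $a_1\varphi_1+a_2\varphi_2=s_1\cdots s_r$.
\end{enumerate}
\end{theorem}

We first construct the objects in (ii). We take Toeplitz matrices, since their
short description will be needed in Section~\ref{sec:short}.

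\begin{lemma}\label{lem:minors}
Let $Z$ be a polynomial matrix of rank $r\ge1$ whose $r\times r$ minors have
degree at most $\Delta$. Let $L_1,L_2$ (with $r$ rows) and $L_1',L_2'$ (with $r$
columns) be independent random Toeplitz matrices over $\E$. With probability at
least $1-2r(\Delta+2)/\#\E$, the polynomials $\det(L_iZL'_i)$ are nonzero and
their gcd is $\delta(Z)$.
\end{lemma}

\begin{proof}
We claim that if $V$ is a matrix over $\overline{\K}$ with $r$ independent
columns, and $L=(t_{j-i})_{i,j}$ has $r$ rows and indeterminate entries, then
$\det(LV)\ne0$. After column operations, the last nonzero entry of column $l$ of
$V$ is in row $n_l$, with $n_1<\cdots<n_r$. The variable $t_{n_r-1}$ occurs in the
entry $(1,r)$ of $LV$ and in no other. The cofactor of this entry is a
determinant of the same kind and of order $r-1$. The claim follows by induction.

By the Smith decomposition, $Z=UDV$ where $D$ is $r\times r$ with determinant
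$\delta(Z)$, and $U(\xi)$ and $V(\xi)$ have rank $r$ for every
$\xi\in\overline{\K}$. Hence $\det(L_iZL_i')=\delta(Z)\psi_i$ with
$\psi_i=\det(L_iU)\det(VL'_i)$. By the claim, for each $\xi$ the value
$\psi_i(\xi)$ is a nonzero polynomial of degree $2r$ in the random entries. It
vanishes with probability at most $2r/\#\E$ \cite{Sch80}. It suffices to have
$\psi_1(0)\ne0$, and then $\psi_2(\xi)\ne0$ for $\xi=0$ and for the at most
$\Delta$ roots of $\psi_1$.
\end{proof}

The next lemma provides the triangular factor in (i). It is essentially known
\cite{KKS90,SL97}, and we include a short proof.

\begin{lemma}\label{lem:triangular}
Let $B\in\K[X]^{m\times r}$ have invariant factors $s_1,\dots,s_r$, and let
$W\in\E^{r\times r}$ be random. With probability at least
$1-r^2(1+\deg s_r)/\#\E$, the matrix $W$ is invertible and the Hermite form of
$BW$ is $ST$ for a unit upper triangular polynomial matrix $T$.
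\end{lemma}

\begin{proof}
We have $\Row(B)=\Row(SV)$ for a unimodular $V$. With the stated probability, no
leading principal minor of $VW$ vanishes at a root of $Xs_r$. In particular $W$
is invertible. These minors are units of the ring $\mathcal O$ of fractions whose
denominator is coprime to $Xs_r$. Hence $VW=E_1E_2$, where $E_1$ is lower
triangular, $E_2$ is upper triangular, and both are invertible over
$\mathcal O$.

Since $s_j\mid s_i$ for $j\le i$, the matrix $SE_1S^{-1}$ also has entries in
$\mathcal O$ and is invertible over $\mathcal O$. So the Hermite form $H$ of $BW$
has the same row module over $\mathcal O$ as $SE_2$. Write $H=E_3SE_2$ with $E_3$
over $\mathcal O$. Then $E_3$ is upper triangular, because $H$ and $SE_2$ are.
Therefore row $i$ of $H$ is divisible by $s_i$ in $\mathcal O$, and thus in
$\K[X]$. As $\det H=s_1\cdots s_r$, the diagonal of $H$ is $(s_1,\dots,s_r)$.
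\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume (i) and (ii). Then $\rank A\le r$ by (i), and $\rank A\ge r$ since
$\varphi_1\ne0$. By the Cauchy--Binet formula, $\delta(A)$ divides $\varphi_1$
and $\varphi_2$, hence also $s_1\cdots s_r$. On the other hand (i) gives
$\delta(A)=\delta(Q)\,s_1\cdots s_r\,\delta(TR)$. Thus $\delta(Q)=\delta(TR)=1$.
It follows that $Q$ and $TR$ can be completed to unimodular matrices, so that $S$
is the nonzero part of the Smith form of $A$.

Conversely, let the $s_j$ be the invariant factors. Condition (ii) follows from
Lemma~\ref{lem:minors} with $\Delta=rd$ and from B\'ezout's identity. For (i),
let $R_0$ be a reduced basis of $\Sat(A)$ and write $A=BR_0$. By (F1), $B$ and
$R_0$ have degree at most $d$. Since $\delta(R_0)=1$, the matrices $A$ and $B$
have the same invariant factors. Take $W$ and $H=ST$ as in
Lemma~\ref{lem:triangular}; column $j$ of $H$, and so of $T$, has degree at most
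$\deg s_j$. Put $Q=BWH^{-1}$ and $R=W^{-1}R_0$. The matrix $Q$ is polynomial
because $\Row(BW)=\Row(H)$, and has degree at most $d$ by (F2).
\end{proof}

It remains to certify the two determinants in (ii) without spending $r^\omega$
operations. A triangular right factor of a matrix gives a divisor of its
determinant. To see that nothing is missing, we change the variable so that the
degree of the determinant is known.

\begin{lemma}\label{lem:det}
Let $G\in\K[X]^{r\times r}$ have degree at most $d$, let $\varphi\in\K[X]$ have
degree at most $rd$, and let $\beta\in\K$ satisfy $\varphi(\beta)\ne0$. Put
\[
  G^*=X^dG(\beta+1/X),\qquad \varphi^*=X^{rd}\varphi(\beta+1/X).
\]
Then $\det G=\varphi$ if and only if there are a polynomial matrix $Q^*$ of
degree at most $d$ and an $r\times r$ matrix $H^*$ in Hermite form such that
\begin{equation}\label{eq:det}
  \det G(\beta)=\varphi(\beta),\qquad G^*=Q^*H^*,\qquad
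  \varphi^*=\varphi(\beta)\textstyle\prod_j H^*_{jj}.
\end{equation}
In this case the column degrees of $H^*$ have sum $rd$.
\end{lemma}

\begin{proof}
The polynomial $\det G^*=X^{rd}(\det G)(\beta+1/X)$ has degree at most $rd$, and
its coefficient of degree $rd$ is $\det G(\beta)$. The polynomial $\varphi^*$ has
degree $rd$ and leading coefficient $\varphi(\beta)$. If \eqref{eq:det} holds,
then $\varphi^*$ divides $\det G^*$ and the two have the same degree and leading
coefficient. So they are equal, and $\det G=\varphi$. Conversely, take for $H^*$
the Hermite form of $G^*$ and apply (F2) to $Q^*=G^*(H^*)^{-1}$.
\end{proof}

A \emph{determinant certificate} consists of $\beta$, $Q^*$, $H^*$, and a
factorization of $G(\beta)$ into a permutation matrix and two triangular
matrices, from which $\det G(\beta)$ is read. It has size $O(r^2d)$.

All conditions are now identities between products of matrices. To \emph{test}
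such an identity, draw $\alpha\in\E$ and a row vector $u$ over $\E$, evaluate all
factors at $\alpha$, and multiply $u$ through both sides. The cost is linear in
the total size of the factors. A true identity always passes. A false one, with
both sides of degree at most $\Delta$, passes with probability at most
$(\Delta+1)/\#\E$ \cite{Fre79,Sch80}.

\framed{
\textbf{Algorithm 1:} \textsc{CertifSmith}

\smallskip
\emph{Input:} $A\in\K[X]^{m\times n}$ of degree at most $d$; monic polynomials
$s_1,\dots,s_r$.

\emph{Certificate:} the quotients $e_j=s_{j+1}/s_j$; the matrices $Q,T,R$; for
$i=1,2$, the objects $L_i,L'_i,a_i,\varphi_i$ and a determinant certificate for
$G_i=L_iAL'_i$ and $\varphi_i$.
\begin{enumerate}[label=\textbf{\arabic*.},nosep]
\item Reject unless $r\le n$, $\sum_j\deg s_j\le rd$, $\deg e_j\le\deg s_{j+1}$,
  and all shapes and degrees are as in Theorem~\ref{thm:char} and
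  Lemma~\ref{lem:det}.
\item Test $\diag(s_2,\dots,s_r)=\diag(s_1,\dots,s_{r-1})\diag(e_1,\dots,e_{r-1})$.
\item Test $A=QSTR$ and $a_1\varphi_1+a_2\varphi_2=s_1\cdots s_r$.
\item For $i=1,2$: check that $\varphi_i(\beta_i)\neq0$, test the factorization
  of $G_i(\beta_i)$, and test \eqref{eq:det}.
\item Accept if all tests have passed.
\end{enumerate}
}

\begin{proposition}\label{prop:smith}
Algorithm 1 uses $O(mnd)$ operations and a certificate of size $O(mrd)$. If
$s_1,\dots,s_r$ are the invariant factors of $A$, some certificate is always
accepted. Otherwise, each certificate is accepted with probability at most
$(4rd+1)/\#\E$.
\end{proposition}

\begin{proof}
After Step 1, $Q$ and $R$ have size $O(mrd)$, the constant matrices have size
$O(mr)$, and all other parts have total size $O(r^2d)$. The matrices $G_i^*$ are
never expanded: since $\alpha\ne0$, we have
$G_i^*(\alpha)=\alpha^dL_iA(\beta_i+1/\alpha)L'_i$. So each of the tests, whose
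number is constant, costs $O(mnd)$.

By Theorem~\ref{thm:char} and Lemma~\ref{lem:det}, the claim is true exactly when
some certificate passes the deterministic checks and satisfies all the
identities. For a false claim, a certificate that passes these checks thus
violates an identity, and all identities have degree at most $4rd$.
\end{proof}

\section{Certifying bases and normal forms}\label{sec:bases}

We now reduce the other claims of Problem 1 to ranks and invariant factors.

\begin{lemma}\label{lem:criteria}
Let $A$ have $\mu$ rows, let $N$ have $k$ rows, and let $M$ be nonsingular.
\begin{enumerate}[(i)]
\item $\Row(B)\subseteq\Row(A)$ if and only if $A$ and $\stk AB$ have the same
  rank and the same $\delta$.
\item $N$ is a basis of the left kernel of $A$ if and only if $NA=0$,
  $\rank A\ge\mu-k$, $\rank N=k$ and $\delta(N)=1$.
\item $N$ is a basis of $\Sat(A)$ if and only if $\rank\stk AN\le k\le\rank A$,
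  $\rank N=k$ and $\delta(N)=1$.
\item A square matrix $P$ is a basis of $\Rel_M(F)$ if and only if
  $\Row(PF)\subseteq\Row(M)$ and $\delta(\stk FM)\det P$ divides $\det M$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), equality of the ranks means that $\Row(A)\subseteq\Row(\stk AB)$ have the
same saturation. By \eqref{eq:index}, they are then equal exactly when the two
polynomials $\delta$ agree. In (ii) and (iii), the conditions other than
$\delta(N)=1$ say that the rows of $N$ are independent and that $\Sat(N)$ is the
module in question. By \eqref{eq:index}, $\delta(N)=1$ says that
$\Row(N)=\Sat(N)$.

For (iv), let $P_0$ be a basis of $\Rel_M(F)$. The map $p\mapsto pF$ identifies
the quotient by $\Row(P_0)$ with $\Row(\stk FM)/\Row(M)$. Comparing the
characteristic polynomials of multiplication by $X$ on these two spaces, we see
that $\delta(\stk FM)\det P_0$ is a nonzero constant multiple of $\det M$. The
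inclusion in (iv) says that $P=UP_0$ for a polynomial matrix $U$. The
divisibility then says that $\det U$ is a nonzero constant.
\end{proof}

The matrices in this lemma may have unbalanced degrees, and the Verifier cannot
afford to compute $PF$. The following form of partial linearization
\cite{GSSV12} deals with both points.

\begin{lemma}\label{lem:linearize}
Let $Z$ be obtained from a constant number of $(m,d)$-matrices by products and by
stacking. In time $O(m^2d)$ one can write down a matrix $\hat Z$, with $O(m)$ rows
and columns and degree at most $d$, such that $U\hat ZV=\diag(I,Z)$ for some
polynomial matrices $U,V$ of determinant $1$.
\end{lemma}

\begin{proof}
It suffices to write $Z=CJ^{-1}B$, where $J$ is unit upper triangular and $B,C,J$
have dimensions $O(m)$ and degree at most $d$. Block elimination then shows that
$\hat Z=\left[\begin{smallmatrix}J&B\\-C&0\end{smallmatrix}\right]$ is suitable.

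Suppose first that $Z$ is an $(m,d)$-matrix with row degrees $\rho_i$ of sum at
most $md$. Expand row $i$ in powers of $X^d$, with $k_i=1+\lfloor\rho_i/d\rfloor$
coefficients of degree less than $d$, and stack all these coefficients in $B$.
There are at most $2m$ of them. Let $J$ be block diagonal, with blocks $J_i$ of
order $k_i$ having $1$ on the diagonal and $-X^d$ just above it. The first row of
$J_i^{-1}$ is $(1,X^d,X^{2d},\dots)$, and we let $C$ select these first rows. If
the column degrees have small sum, we use the last columns of the $J_i^{-1}$ in
the same way.

To stack $C_1J_1^{-1}B_1$ and $C_2J_2^{-1}B_2$, take $C$ and $J$ block diagonal
and stack $B_1$ and $B_2$. To multiply them, take
\[
  C=\begin{bmatrix}C_1&0&0\end{bmatrix},\qquad
  J=\begin{bmatrix}J_1&-B_1&0\\0&I&-C_2\\0&0&J_2\end{bmatrix},\qquad
  B=\begin{bmatrix}0\\0\\B_2\end{bmatrix}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}, except for the Prover's cost]
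Let $Z$ be as in Lemma~\ref{lem:linearize}. The invariant factors of $\hat Z$ are
those of $Z$ preceded by a known number of ones, and $\det\hat Z=\det Z$ if $Z$
is square. By Proposition~\ref{prop:smith} and Lemma~\ref{lem:det}, the Prover
can therefore state and certify the rank, the invariant factors and the
determinant of $Z$, with size and verification cost $O(m^2d)$. A zero determinant
is certified through the rank. This settles (1).

Claims (2), (4) and (5) follow from Lemma~\ref{lem:criteria}, by certifying the
invariants of a constant number of the matrices
\[
  A,\quad \stk AB,\quad N,\quad \stk AN,\quad P,\quad M,\quad \stk FM,\quad
  \stk{M}{PF}.
\]
The remaining conditions are identities of degree $O(md)$, tested as in
Section~\ref{sec:smith}; for the divisibility in (iv) the Prover supplies the
quotient. Claim (3) consists of two inclusions and of the statement that $H$ has
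full row rank.

Finally, the Popov and Hermite shapes are checked by inspection. To certify that
a basis is $\mathbf s$-reduced, the Prover gives a right inverse of its
$\mathbf s$-leading matrix, which is tested in $O(m^2)$ operations. In all cases a
false claim is accepted with probability $O(md)/\#\E\le1/2$.
\end{proof}

\section{Shortening the certificate}\label{sec:short}

To prove Theorem~\ref{thm:short}, we leave all polynomial matrices out of the
certificate. The Verifier checks an inclusion of modules alone, and the Prover
only helps with the reverse inclusion, which becomes one identity between
determinants.

Let $Z$ be an $(m,d)$-matrix or a stack of two, so that its minors have degree at
most $2md$. An \emph{$r$-combination for $Z$} is a polynomial
\[
  \gamma=a_1\det(L_1ZL'_1)+a_2\det(L_2ZL'_2),
\]
where the determinants have order $r$, the matrices $L_i,L_i'$ are constant and
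Toeplitz, and $\deg a_i\le2md$. It is described by the $O(md)$ coefficients of
$a_i$, $L_i$ and $L'_i$.

\begin{lemma}\label{lem:comb}
An $r$-combination $\gamma$ has degree at most $4md$ and can be evaluated at a
point in $O(m^2d+m^\omega)$ operations. If $\gamma\ne0$, then $\rank Z\ge r$. If
$\rank Z=r$, then $\delta(Z)$ divides every $r$-combination, and every constant
multiple of $\delta(Z)$ is an $r$-combination.
\end{lemma}

\begin{proof}
To evaluate $\gamma$, evaluate $Z$, $a_1$ and $a_2$, and use linear algebra over
$\K$. The last assertion follows from Lemma~\ref{lem:minors} and B\'ezout's
identity. The others follow from the Cauchy--Binet formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}, except for the Prover's cost]
In each case the Verifier checks the claimed shape directly, spending
$O(m^\omega)$ operations on a leading matrix if needed. All identities below have
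degree $O(md)$ and are tested at a random point.

\emph{(a)} We use Lemma~\ref{lem:criteria}(ii) and (iii). The Prover sends a
$k$-combination $\gamma$ for $N$, and the Verifier tests $\gamma=1$. This identity
gives $\rank N=k$ and $\delta(N)=1$. For the lower bound on $\rank A$, the Prover
sends a point $\beta$ and the Verifier computes $\rank A(\beta)$. The identity
$NA=0$ is tested as before. The bound $\rank\stk AN\le k$ is checked at a random
point, where a nonzero minor vanishes with probability at most $2md/\#\E$.

\emph{(b)} Let $H$ have $r$ rows. The Prover sends a set $\pi$ of $r$ columns, a
point $\beta$, and an $r$-combination $\gamma$ for the submatrix $A_\pi$. The
Verifier proceeds as follows.
\begin{enumerate}[label=\textbf{\arabic*.},nosep]
\item Reject unless $\deg H\le md$, $H_\pi$ is an $(m,d)$-matrix, and
  $H_\pi(\beta)$ is invertible.
\item Draw a row vector $u$ over $\E$ and put $b=uA$. Compute the vector $y$ of
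  degree at most $d$ such that $yH_\pi=b_\pi\bmod (X-\beta)^{d+1}$. Test $yH=b$.
\item Test $\gamma=\det H_\pi$.
\end{enumerate}

For the cost of Step 2, the expansions of $H_\pi$ and $b_\pi$ at $\beta$ to
precision $d+1$ take $\sO(m^2d)$ operations \cite{GG13}. We invert $H_\pi(\beta)$
once. We then solve to half the precision, compute the residual by one
vector-matrix product, and solve for the other half. This recursion costs
$\sO(m^2d)$. The tests cost $O(m^2d+m^\omega+\Size(H))$.

For soundness, suppose first that $\Row(A)\not\subseteq\Row(H)$. The constant
vectors $u$ with $uA\in\Row(H)$ form a proper subspace. So with probability at
least $1-1/\#\E$, the identity in Step 2 is false whatever $y$ is. Suppose next
that $A=QH$ for a polynomial matrix $Q$, and that the identity in Step 3 is true.
Then $A_\pi=QH_\pi$ has rank $r$, and $\delta(Q)\det H_\pi$ divides $\det H_\pi$.
Hence $\delta(Q)=1$, so $Q$ has a polynomial left inverse and
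$\Row(A)=\Row(H)$.

For completeness, suppose that the claim is true. Then $A=QH$ with
$\delta(Q)=1$. Whenever $H_\pi$ is nonsingular, $\det H_\pi$ is therefore a
constant multiple of $\delta(A_\pi)$, and suitable $\gamma$ and $\beta$ exist. It
remains to choose $\pi$ so that Step 1 passes and to show that $\deg Q\le d$,
which gives $y=uQ$. If $H$ is reduced, this follows from (F1) for any such $\pi$.

Otherwise let $\pi$ be the pivot columns. Then $\deg Q\le d$ by (F2), and the
column degrees of $H_\pi$ have sum $\sigma=\deg\delta(A_\pi)\le rd$. Choose $r$
rows $A'$ of $A$ with $A'_\pi$ nonsingular. Then $H=H_\pi(A'_\pi)^{-1}A'$ and
$\deg\det A'_\pi\ge\sigma$. By Cramer's rule $(A'_\pi)^{-1}A'$ has degree at most
$rd-\sigma$, so $\deg H\le rd$.

\emph{(c)} Let $M=\diag(f_1,\dots,f_n)$. The Verifier draws $u$, computes $p=uP$,
and checks that column $j$ of $pF$ is zero modulo $f_j$ for all $j$. The entries
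of $p$ have degree at most $md$ and $\sum_j\deg f_j\le md$. So all residues of
$p$ are found by simultaneous reduction \cite[Ch.\,10]{GG13} in $\sO(m^2d)$
operations. Reducing column $j$ of $F$ modulo $f_j$ and forming the inner
products fits in the same bound. As in (b), a failure of
$\Row(PF)\subseteq\Row(M)$ is detected with probability at least $1-1/\#\E$.

The Prover sends an $n$-combination $\gamma$ for $\stk FM$, and the Verifier tests
$\gamma\det P=\det M$. If this identity and the inclusion hold, then $P$ is a
basis by Lemmas~\ref{lem:comb} and~\ref{lem:criteria}(iv). If $P$ is a basis, a
constant multiple of $\delta(\stk FM)$ satisfies the identity.
\end{proof}

\section{Computing the certificates}\label{sec:prover}

We use the following results. For matrices of dimensions $O(m)$ and degree at
most $d$, one can compute in $\sO(m^\omega d)$ operations
\begin{itemize}[nosep]
\item a reduced kernel basis, whose degrees have sum $O(md)$ \cite{ZLS12};
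\item a row basis of degree at most $d$ \cite{ZL13};
\item the Hermite form and the determinant of a nonsingular matrix \cite{LNZ17}.
\end{itemize}
The same bound holds for a reduced approximant basis in dimension $O(m)$, at
orders whose sum is $O(md)$ \cite{JNSV16}.

We also need exact division. Let $G$ be a nonsingular $(m,d)$-matrix, and suppose
that $B$ and $BG^{-1}$ are polynomial of degree at most $d$, with $O(m)$ rows.
Then $BG^{-1}$ is obtained in $\sO(m^\omega d)$ operations by power series
inversion, to precision $d+1$, at a point where $G$ is invertible.

\begin{proposition}
The certificates of Theorems~\ref{thm:linear} and~\ref{thm:short} are computed by
a Las Vegas algorithm in an expected number of $\sO(m^\omega d)$ operations.
\end{proposition}

\begin{proof}
Consider first Algorithm 1; we follow the proof of Theorem~\ref{thm:char}. Compute
a reduced right kernel basis $N$ of $A$, with column degrees $\nu_j$. Its left
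kernel is $\Sat(A)$. Compute a reduced approximant basis of $N$ at the orders
$\nu_j+d+1$, and let $R_0$ consist of its rows of degree at most $d$ (take
$R_0=I$ if $N$ is empty). The approximants of degree at most $d$ are exactly the
vectors of $\Sat(A)$ of degree at most $d$, and these generate $\Sat(A)$ by (F1).
By the predictable degree property, $R_0$ is a reduced basis of $\Sat(A)$.

Evaluation at a random point locates a nonsingular $r\times r$ submatrix of
$R_0$, and exact division gives $B$ with $A=BR_0$. Draw $W$ and compute the
Hermite form $H$ of a row basis of $BW$. Repeat until $W$ is invertible, and each
diagonal entry of $H$ divides the entries of its row and the next diagonal entry.
This gives $S$ and $T$, and $Q$ follows by exact division. Next, draw Toeplitz
matrices until $\varphi_1$ and $\varphi_2$ are nonzero with gcd $s_1\cdots s_r$,
and compute $a_1,a_2$ by the extended Euclidean algorithm. By
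Lemmas~\ref{lem:minors} and~\ref{lem:triangular}, the expected number of trials
is constant. A determinant certificate takes one Taylor shift, one Hermite form,
one exact division and one factorization over $\K$.

For Theorem~\ref{thm:linear}, this is applied to a constant number of matrices
$\hat Z$. For Theorem~\ref{thm:short}, the polynomials $\delta(Z)$ and
$\det(L_iZL'_i)$ are computed in the same way through
Lemma~\ref{lem:linearize}, and the $a_i$ by the extended Euclidean algorithm. The
point $\beta$, and the set $\pi$ when $H$ is reduced, are found by random
evaluation.
\end{proof}

\section{Verifying without a certificate}\label{sec:lower}

In this section $\K$ has characteristic zero. A node of a \emph{computation tree}
performs one of $+,-,\times,\div$ on inputs, constants or earlier results, or
branches on whether such a value is zero. The leaves accept or reject, and no
input leads to a division by zero. A \emph{randomized tree} of depth $t$ is a
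finitely supported probability distribution on trees of depth at most $t$.

Let $g=(X-1)\cdots(X-d)$, let $F\in\K[X]^{m\times m}$ have degree less than $d$,
and put $A=\stk{F}{gI}$. Each of the claims
\begin{itemize}[nosep]
\item all $m$ invariant factors of $A$ are $1$,
\item the Hermite form of $A$ is $I$,
\item $[\,gI\;\;{-F}\,]$ is a basis of the left kernel of $A$,
\item $gI$ is a basis of $\Rel_{gI}(F)$,
\end{itemize}
holds exactly when the matrices $F_i=F(i)$, $1\le i\le d$, are all invertible.
These $d$ matrices are arbitrary, and the coefficients of $F$ are linear forms in
their entries.

We say that a polynomial has \emph{complexity at most $\ell$} if it is computed
without division using $\ell$ multiplications, affine combinations being free.
We write $\langle k,k,k\rangle$ for the trilinear form $\operatorname{tr}(ubv)$ in
three $k\times k$ matrices.

\begin{lemma}\label{lem:path}
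Suppose that a randomized tree of depth $t$ decides one of these claims with
error probability at most $1/3$. Then some nonzero polynomial
$\Phi(F_1,\dots,F_d)$ of complexity at most $3t$ is divisible by $\det F_i$ for at
least $d/3$ indices $i$.
\end{lemma}

\begin{proof}
Run each tree on indeterminate $F_i$, keeping a numerator and a denominator for
each value. This defines its \emph{generic path}. Let $\Phi$ be the product of the
nonzero numerators of all values that are tested or used as divisors on this path.
Each node contributes at most three multiplications to the computation of $\Phi$.
Every input with $\Phi\ne0$ follows the generic path.

Some input has all $F_i$ invertible and is a zero of none of the finitely many
$\Phi$. Hence the generic path accepts with probability at least $2/3$. Now fix
$i$. The hypersurface $\det F_i=0$ is irreducible. Its $\K$-points are Zariski
dense, since it is parametrized by products of an $m\times(m-1)$ and an
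$(m-1)\times m$ matrix. So some input with $F_i$ singular follows the generic path
of every tree for which $\det F_i\nmid\Phi$. Since this input is accepted with
probability at most $1/3$, we get $\det F_i\mid\Phi$ with probability at least
$1/3$. Summing over $i$ gives the result.
\end{proof}

We have no control over the other factors of $\Phi$ or over the multiplicities.
The next lemma makes this harmless. We write $\nabla_i\psi$ for the matrix of
partial derivatives of $\psi$ with respect to the entries of $Z_i$.

\begin{lemma}\label{lem:gradient}
Let $\psi$ be a nonzero homogeneous polynomial over $\overline{\K}$ in the entries
of $k\times k$ matrices $Z_1,\dots,Z_d$. If $\det Z_i$ divides $\psi$, then
$\det(\nabla_i\psi)$ is a nonzero polynomial.
\end{lemma}

\begin{proof}
Consider the substitutions $Z_l\mapsto E_lZ_lE'_l$, with all $E_l$ lower
triangular, all $E'_l$ upper triangular, and all of them invertible. They define
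an action of a connected solvable group on forms of degree $\deg\psi$. The
counterexamples to the lemma make up a closed subset of the projective space of
these forms, which is stable by the chain rule. If it is not empty, Borel's fixed
point theorem \cite[Thm.\,10.4]{Bor91} gives a counterexample $\psi'$ on which
the group acts by a character.

The orbit of $\mathbf I=(I,\dots,I)$ is dense, so $\psi'(\mathbf I)\ne0$. A
character is trivial on unit triangular matrices, so $\nabla_i\psi'(\mathbf I)$ is
diagonal. For $Z_i=\diag(t_1,\dots,t_k)$ and $Z_l=I$ when $l\neq i$, the value of
$\psi'$ is $\psi'(\mathbf I)\,t_1^{\lambda_1}\cdots t_k^{\lambda_k}$. All
exponents are positive because $\det Z_i$ divides $\psi'$. Hence
$\nabla_i\psi'(\mathbf I)=\psi'(\mathbf I)\diag(\lambda_1,\dots,\lambda_k)$, which
is invertible in characteristic zero. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:border}
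Let $k=\lfloor m/3\rfloor$. Suppose that $\Phi\ne0$ has complexity at most $\ell$
and is divisible by $\det F_1\cdots\det F_p$. Then the direct sum of $p$ copies of
$\langle k,k,k\rangle$ has border rank at most $6\ell$ over $\overline{\K}$.
\end{proposition}

\begin{proof}
We work over $\overline{\K}$. Let $\Sigma$ be the set of tuples in which all $F_i$
have rank $m-k$, and let $h$ be the least order of vanishing of $\Phi$ at a point
of $\Sigma$. Multiplying each $F_i$ on both sides by constant invertible matrices
preserves the assumptions. So we may suppose that the order is $h$ at the point
where $F_i=\diag(0_k,I_{m-k})$ for all $i$. Write
\[
  F_i=\begin{bmatrix}W_i&U_i\\V_i&C_i\end{bmatrix},\qquad
  Z_i=W_i-U_iC_i^{-1}V_i,
\]
with $W_i$ of order $k$. Where the $C_i$ are invertible, $(Z,U,V,C)$ is a system
of coordinates, $\Sigma$ is defined by $Z=0$, and $\det F_i=\det C_i\det Z_i$.

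Expand $\Phi=\sum_j\Phi_j(Z;U,V,C)$ with $\Phi_j$ homogeneous of degree $j$ in
$Z$. The order of $\Phi$ is at least $h$ along $\Sigma$, so $\Phi_j=0$ for $j<h$.
It is exactly $h$ at the chosen point, so $\psi(Z)=\Phi_h(Z;0,0,I)$ is nonzero.
For $i\le p$, the form $\det Z_i$ divides each $\Phi_j$, and hence $\psi$. By
Lemma~\ref{lem:gradient} there is a point $z$ at which the matrices
$D_i=\nabla_i\psi(z)$, $i\le p$, are all invertible.

Let $u_i,b_i,v_i$ be $k\times k$ matrices of variables for $i\le p$, and zero
matrices for $i>p$. With blocks of orders $k$, $k$ and $m-3k$, substitute
\[
  W_i=\varepsilon^3z_i,\quad
  U_i=\begin{bmatrix}\varepsilon u_i&0&0\end{bmatrix},\quad
  C_i=\begin{bmatrix}I&-\varepsilon b_i&0\\0&I&0\\0&0&I\end{bmatrix},\quad
  V_i=\begin{bmatrix}0\\\varepsilon v_i\\0\end{bmatrix}.
\]
This substitution is affine over $\overline{\K}(\varepsilon)$ and gives
$Z_i=\varepsilon^3(z_i-u_ib_iv_i)$. Thus $\Phi$ becomes
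$\varepsilon^{3h}(\psi(z-ubv)+O(\varepsilon))$. Its component of degree one in
each of the three groups $u$, $b$, $v$ is
\begin{equation}\label{eq:tensor}
  -\varepsilon^{3h}\Bigl(\sum_{i\le p}\operatorname{tr}(D_i^{\mathsf T}u_ib_iv_i)
  +O(\varepsilon)\Bigr).
\end{equation}
Since the $D_i$ are invertible, the sum is isomorphic to the direct sum of $p$
copies of $\langle k,k,k\rangle$. It remains to show that \eqref{eq:tensor} has
rank at most $6\ell$ over $\overline{\K}(\varepsilon)$.

The $(u,b)$-bilinear component of a product is a linear combination of those of
its two factors, plus two products of a linear form in $u$ by a linear form in
$b$. By induction, the $(u,b)$-components of all intermediate results lie in the
span of $2\ell$ such products. The same holds for the other two pairs of groups.
The trilinear component of a product is a linear combination of those of its
factors, plus bilinear components multiplied by linear forms in the third group.
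By induction again, \eqref{eq:tensor} is a sum of the $6\ell$ products above, each
multiplied by one linear form in the remaining group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Sch\"onhage's asymptotic sum inequality \cite{Sch81}, \cite[Ch.\,15]{BCS97},
the direct sum of $p$ copies of $\langle k,k,k\rangle$ has border rank at least
$pk^{\omega_0}$. Lemma~\ref{lem:path} and Proposition~\ref{prop:border}, after
renumbering the $F_i$, give $18t\ge(d/3)\lfloor m/3\rfloor^{\omega_0}$.
\end{proof}

\section{Perspectives}

Theorem~\ref{thm:short} does not cover the Smith form, nor the inclusion between
the row spaces of two arbitrary matrices. Both claims can express upper bounds on
the ranks of $d$ unrelated constant matrices. We do not know how to certify such
bounds in quasi-linear time from a message of size $\sO(md)$.

The size needed in the other cases is also open. The certificate of \cite{GN18}
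for approximant bases has a size that does not depend on $d$.
Theorem~\ref{thm:lower} shows that kernel bases need some certificate if
$\omega_0>2$, but not that its size must grow with $d$. Its proof uses $d$
distinct points, so it gives no lower bound for approximant bases.

\end{document}
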